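# Estimation Without Penalty of a Counting Process with a Baseline and Exogenous Covariates: A Lower Bound for Almost All Sign Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mucciante and Sancetta (2022) estimate a linear intensity by least squares under sign restrictions, with no penalty, and obtain fast rates for sparse models under a compatibility condition. This paper shows how far such results can go when the intensity has a baseline bounded away from zero. We consider a bounded intensity and $K$ bounded exogenous covariates, observed over a period $T$, whose time averages stay away from the ends of their range. Their correlation is arbitrary. A sign must be chosen for each covariate, and both signs are correct for an irrelevant one. For all but an exponentially small fraction of the correct choices, the prediction error is $D/T$ up to logarithmic factors. Here $D$ is an effective dimension defined by the Kolmogorov widths of the covariates, and it must be large relative to the number of active covariates and to $\log^5(KT)$. Up to logarithms, this is also the minimax rate with no sparsity at all. With $\sqrt T$ well conditioned covariates, the rate is $T^{-1/2}$ even for a homogeneous Poisson process, while a penalty gives $T^{-1}$. Examples show that the conclusion can fail without a baseline, for exceptional signs, and for covariates that react to the events.

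**Key Words:** Counting process, Kolmogorov width, lower bound, nonnegative least squares, sparsity.

**JEL Codes:** C13, C14

## 1 Introduction

A linear intensity with nonnegative covariates and coefficients can be estimated by quadratic programming. The sign constraint may then do the work of a Lasso penalty, so that nothing has to be tuned. This paper asks when that happens if the model contains a constant term.

Let $N$ be a counting process on $[0,T]$, and let $Z_1,\dots,Z_K$ be covariates with values in $[0,1]$. Following Mucciante and Sancetta (2022), henceforth MS, the researcher chooses a *direction* $\sigma\in\{-1,1\}^K$ and sets

$$
X_0=1,\qquad X_j=\begin{cases}Z_j&\text{if }\sigma_j=1,\\ 1-Z_j&\text{if }\sigma_j=-1.\end{cases}
$$

The intensity is

$$
\lambda^*(t)=X(t)'b^*,\qquad b^*\in[0,\infty)^{K+1},\tag{1}
$$

where a prime denotes transposition. We call $b_0^*$ the *baseline*. Let $S=\{j\ge1:b_j^*>0\}$ and $s=|S|$.

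Reversing a covariate outside $S$ changes neither $\lambda^*$ nor $b^*$. There is therefore a set $\mathcal A$ of $2^{K-s}$ *correct directions*, under all of which (1) holds with the same sparse parameter. We study the estimator as $\sigma$ ranges over $\mathcal A$, with the covariates and the intensity held fixed.

### 1.1 Remarks on the Model Restrictions

The baseline is the minimum of the affine function in (1) over the cube of covariate values. It is zero only if events would stop altogether at a corner of that cube. A positive baseline is thus the usual case. It is allowed in the first example of Section 2.3 of MS, whereas the simulations in their Section A.3 have no constant term.

We take the covariates to be exogenous. This is a special case of the predictable covariates of MS, so a lower bound here limits what can be proved in their setting. Example 3 shows that the restriction cannot simply be dropped from our main theorem.

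### 1.2 Contributions and Relation to Other Work

Meinshausen (2013) and Slawski and Hein (2013) prove fast rates for nonnegative least squares in regression. They combine a positive eigenvalue condition with a compatibility or restricted eigenvalue condition. MS obtain a prediction error $O_P((s^3+s\log K)/T)$ for counting processes under conditions of this kind.

Under the positive eigenvalue condition alone, Slawski and Hein (2013, Theorem 1) give a slow upper bound, of order $\sqrt{\log K/T}$ in our notation. They also show overfitting for an orthonormal design, for which the positive eigenvalue constant tends to zero. These results leave open whether the compatibility condition could be replaced by a mild requirement.

Our main result, Theorem 1, shows that it cannot when there is a baseline. The positive eigenvalue condition holds throughout this paper. Even so, for every design of large enough effective dimension and almost every correct direction, sparsity improves the error by at most logarithmic factors. To our knowledge, no lower bound of this generality is known, even in Gaussian regression.

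Existing lower bounds are of three types.

- Slow rates for the Lasso and related estimators are known for specially constructed designs (Dalalyan et al., 2017; Zhang et al., 2017).
- For Gaussian noise, Chatterjee (2014) expresses the error of convex least squares at a given parameter through a local Gaussian width. Shang (2026) finds explicit pointwise rates for particular sets, including the $\ell_1$ ball in the sequence model.
- Zhang (2013, 2026) uses Kolmogorov widths to determine the Gaussian minimax risk over an $\ell_1$ hull for every design, up to logarithms. This concerns the least favorable parameter.

We show that the same widths govern the error of the unpenalized estimator at *each* sufficiently sparse intensity with a baseline, including a constant one.

The proof has two parts. First, a bijection from the theory of linear complementarity shows that almost every direction fits a large amount of noise. This does not yet imply a large error, since an average of many covariates can fit noise and still have a small norm. The second part rules this out, up to one logarithm. With Gaussian noise one could use Stein's formula for the degrees of freedom (Meyer and Woodroofe, 2000). For Poisson noise we instead add a small independent sample of events and bound how much the fit can gain from it.

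Section 2 states the assumptions and results. Section 3 gives the examples and discusses limitations. Section 4 concludes. All proofs are in Section A.1.

## 2 Assumptions and Results

### 2.1 The Estimation Problem

For a given direction, let $\hat b$ solve

$$
\min_{b\ge0}\left\{-2\int_0^TX(t)'b\,dN(t)+\int_0^T\left(X(t)'b\right)^2dt\right\},\tag{2}
$$

and put $\hat\lambda=X'\hat b$. If there are several solutions, any measurable choice will do. The prediction error of an estimator $\lambda$ is

$$
\operatorname{Err}(\lambda)=\frac1T\int_0^T\left(\lambda(t)-\lambda^*(t)\right)^2dt.
$$

### 2.2 Assumptions

Throughout, $K,T\ge2$ and $\ell=\log(KT)$. For functions on $[0,T]$, $\langle f,g\rangle=\int_0^Tfg\,dt$, $\|f\|^2=\langle f,f\rangle$, and $\|f\|_\infty$ is the uniform norm. For vectors, $\|\cdot\|_p$ is the usual $p$-norm and $\|\cdot\|_0$ counts nonzero entries.

**Assumption 1** *(Model). The covariates are nonrandom measurable functions with values in $[0,1]$. The process $N$ is Poisson with intensity (1), and $\underline\lambda\le\lambda^*\le\bar\lambda$ for constants $0<\underline\lambda<\bar\lambda<\infty$.*

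**Assumption 2** *(Time Averages). For a constant $\eta>0$ and every $j$, $\eta\le T^{-1}\int_0^TZ_j(t)dt\le1-\eta$.*

We call these the Assumptions. Positive constants $c,C$, and those implicit in $\lesssim$, depend only on $\underline\lambda,\bar\lambda,\eta$ unless stated otherwise. They may change from line to line.

Define the Kolmogorov widths and the effective dimension of the covariates by

$$
\rho_k=\inf_{\dim V\le k}\ \max_{j\le K}\ \inf_{v\in V}\|Z_j-v\|,\qquad
D(\beta)=\min\{k\ge1:\beta\rho_k\le k\},\qquad D=D(1).
$$

Here $V$ ranges over linear subspaces of $L_2[0,T]$, $k$ is an integer, and $\beta\in(0,1]$.

### 2.3 Remarks on the Assumptions

**Assumption 1.** Random covariates are covered when $N$ is Poisson conditionally on their whole path. The results then hold conditionally on any path that satisfies the Assumptions. Neither stationarity nor ergodicity is used.

**Assumption 2.** By the Cauchy–Schwarz inequality,

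$$
\|X'b\|^2\ge\eta^2T\|b\|_1^2\qquad\text{for all }b\ge0\text{ and all }\sigma.\tag{3}
$$

This is the Positive Eigenvalue Condition of MS with $\nu=\eta^2$. Conversely, if that condition holds with constant $\nu$ for every direction, then Assumption 2 holds with $\eta=\nu$, since $X_j\ge X_j^2$.

**The effective dimension.** In factor model terms, $D$ is the smallest number $k$ of factors that leaves each covariate with a residual root mean square of at most $k/\sqrt T$. The definition gives

$$
D(\beta)\le D\le\lceil D(\beta)/\beta\rceil,\qquad D(\beta)\le\min\{K,\lceil\beta\sqrt T\rceil\}.\tag{4}
$$

Suppose that $T^{-1}\int_0^TZ_JZ_J'dt$ has eigenvalues at least $\phi$ for some set $J$ of $r$ covariates. The squared distances of these covariates from a $k$-dimensional space sum to at least $(r-k)\phi T$. Hence

$$
D(\beta)\ge\min\left\{r/2,\ \beta\sqrt{\phi T/2}\right\}.\tag{5}
$$

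### 2.4 Results

#### 2.4.1 Prediction Error

The main result is a finite sample bound that holds at each parameter value satisfying its conditions.

**Theorem 1** *Under the Assumptions, let $b_0^*\ge\beta$ for some $\beta\in(0,1]$, and suppose that $D(\beta)\ge\max\{2s,C\ell^5\}$. For every $\sigma\in\mathcal A$ outside a fraction $e^{-cD(\beta)}$ of $\mathcal A$,*

$$
\Pr\left(\operatorname{Err}(\hat\lambda)\ge\frac{c\,D(\beta)}{T\ell}\right)\ge1-\frac{C\ell^2}{D(\beta)}.
$$

The next theorem supplies the benchmarks. Parts (i) and (ii) adapt arguments for Gaussian regression (Zhang, 2013; Dalalyan et al., 2017). Part (iii) is a model selection bound of a standard type.

**Theorem 2** *Under the Assumptions, the following hold for every direction under which (1) holds.*

*(i) $\mathbb E\operatorname{Err}(\hat\lambda)\lesssim(D+\ell)\sqrt\ell/T$.*

*(ii) If $D\ge2$, every estimator $\lambda$ satisfies $\sup_{b^*}\mathbb E\operatorname{Err}(\lambda)\ge cD/T$. The supremum is over all parameters allowed by Assumption 1, sparse or not.*

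*(iii) Let $\check\lambda$ be the estimator obtained by adding $C_0\ell\|b\|_0$ to the objective in (2), for a sufficiently large constant $C_0$. Then $\mathbb E\operatorname{Err}(\check\lambda)\lesssim(s\ell+\ell^4)/T$.*

For fixed $\beta$, (4) shows that Theorem 1 and Theorem 2(i) match up to a factor of order $\ell^{3/2}$. By part (ii), their common rate is the minimax rate without sparsity. By part (iii), a penalty does exploit sparsity on the same design.

Using (4) and (5) gives an explicit case.

**Corollary 1** *Let the Assumptions hold with $b_0^*\ge\beta$, and put $r=\min\{K,\lceil\sqrt T\rceil\}$. Suppose that $T^{-1}\int_0^TZ_JZ_J'dt$ has eigenvalues at least $\phi$ for some set $J$ of $r$ covariates. Let $\beta\in(0,1]$ and $\phi>0$ be fixed, and let $s+\ell^5=o(r)$ as $T\to\infty$. Uniformly over the correct directions outside a fraction $e^{-cr}$,*

$$
\Pr\left(\operatorname{Err}(\hat\lambda)\ge\frac c\ell\min\left\{\frac KT,\frac1{\sqrt T}\right\}\right)\to1,\qquad
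\mathbb E\operatorname{Err}(\hat\lambda)\le C\sqrt\ell\,\min\left\{\frac KT,\frac1{\sqrt T}\right\}.
$$

*Here the constants may also depend on $\beta$ and $\phi$.*

#### 2.4.2 Set Identification

With more covariates, the estimator removes the baseline altogether.

**Theorem 3** *Under the Assumptions, let $J\subseteq\{1,\dots,K\}\setminus S$ have $k\ge1$ elements, and let the eigenvalues of $\int_0^TZ_JZ_J'dt$ be at least $3k$. For every $\sigma\in\mathcal A$ outside a fraction $Ce^{-ck}$ of $\mathcal A$,*

$$
\Pr(\hat b_0>0)\lesssim(D+\ell)\sqrt\ell/k.
$$

For instance, suppose that $K$ is polynomial in $T$ and that $T^a$ irrelevant covariates are well conditioned, where $1/2<a<1$. For almost every correct direction, $\hat b_0=0$ with probability tending to one. In that event $\|\hat b-b^*\|_1\ge b_0^*$. If $b_0^*>0$, the two stage estimator of MS then omits an active variable, whatever threshold is used.

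## 3 Examples

### 3.1 The Role of Each Restriction

Let $w_0,\dots,w_K$ be Rademacher functions on $[0,T]$, that is, independent symmetric signs under normalized Lebesgue measure. In Examples 1 and 2, suppose that $\ell\le T$.

**Example 1 (The size of the baseline).** Let $Z_j=1/2+w_j/4$ with $K\ge\sqrt T$, and let Assumption 1 hold with $b_0^*=\beta\in[0,1]$. For every correct direction,

$$
\mathbb E\operatorname{Err}(\hat\lambda)\lesssim\frac{(s+1)\ell}T+\beta\sqrt{\frac\ell T}.\tag{6}
$$

The sparse rate therefore holds if $\beta\sqrt T\le s+1$. On the other hand, if $\beta\sqrt T\ge C(s+\ell^5)$, then $\operatorname{Err}(\hat\lambda)\ge c\beta/(\ell\sqrt T)$ with probability tending to one, for *every* correct direction. Up to logarithms, the sparse rate is lost as soon as the baseline exceeds $(s+1)/\sqrt T$.

**Example 2 (An exceptional direction).** Let $Z_j=1/2+(w_0+w_j)/4$, $K=\lceil\sqrt T\rceil$ and $\lambda^*=1$. Then $D$ is of order $K$. Nevertheless, $\mathbb E\operatorname{Err}(\hat\lambda)\lesssim\ell/T$ for $\sigma=(1,\dots,1)$. This direction is a fraction $2^{-K}\ge e^{-CD}$ of $\mathcal A$, so the exponent in Theorem 1 has the best possible order.

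**Example 3 (Feedback).** Let $K=T$ be an integer and $\lambda^*=1$. Let $h_i$ equal $1$ on $(i-1,i-\frac12]$, $-1$ on $(i-\frac12,i]$, and zero elsewhere. Take independent symmetric signs $\varepsilon_{ij}$, known at time zero and independent of $N$. Define

$$
Y_i=\int h_i\,dN,\qquad
\tau_j=T\wedge\min\Big\{n:\Big|\sum_{i\le n}\varepsilon_{ij}Y_i\Big|\ge\sqrt T\Big\},\qquad
Z_j=\frac12+\frac12\sum_{i\le\tau_j}\varepsilon_{ij}h_i.
$$

These covariates are predictable and have time average $1/2$. Their paths satisfy $D\ge c\sqrt T$ with probability tending to one. However, $\operatorname{Err}(\hat\lambda)=O_P(\log T/T)$ for every direction. The stopping rule nearly ties the scores of many covariates, and their average fits the noise while having a small norm.

### 3.2 Scope and Limitations

Our results do not contradict those of MS. Rather, where Theorem 1 exceeds their upper bound, their conditions can hold only for exceptional directions, and no other argument can give their rate for the remaining ones. A researcher may still choose an exceptional direction. In Example 2 this is done by aligning the irrelevant covariates with a common factor. Knowing the signs of the true effects is not enough.

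The direction must be chosen without using $N$. We treat least squares only, and we do not claim that the powers of $\ell$ are optimal. The constants are not explicit, so the results do not assess the application in MS, where the number of covariates is moderate.

## 4 Conclusion

With exogenous covariates and a positive baseline, under the conditions of Theorem 1, almost every correct choice of signs gives the minimax error of a model with no sparsity, up to logarithms. The sign constraint controls the size of the coefficients, but it does not adapt to the number of active ones. A sparse rate for the unpenalized estimator then requires an exceptional alignment of the irrelevant covariates.

## References

[1] Bourgain, J., J. Lindenstrauss and V. Milman (1989) Approximation of Zonoids by Zonotopes. Acta Mathematica 162, 73-141.

[2] Chatterjee, S. (2014) A New Perspective on Least Squares under Convex Constraint. Annals of Statistics 42, 2340-2381.

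[3] Dalalyan, A.S., M. Hebiri and J. Lederer (2017) On the Prediction Performance of the Lasso. Bernoulli 23, 552-581.

[4] Last, G. and M. Penrose (2018) Lectures on the Poisson Process. Cambridge: Cambridge University Press.

[5] Lewis, D.R. (1978) Finite Dimensional Subspaces of $L_p$. Studia Mathematica 63, 207-212.

[6] Meinshausen, N. (2013) Sign-Constrained Least Squares Estimation for High-Dimensional Regression. Electronic Journal of Statistics 7, 1607-1631.

[7] Meyer, M. and M. Woodroofe (2000) On the Degrees of Freedom in Shape-Restricted Regression. Annals of Statistics 28, 1083-1104.

[8] Mucciante, L. and A. Sancetta (2022) Estimation of a High Dimensional Counting Process Without Penalty for High Frequency Events. Econometric Theory, manuscript of May 18, 2022.

[9] Rudelson, M. and R. Vershynin (2008) On Sparse Reconstruction from Fourier and Gaussian Measurements. Communications on Pure and Applied Mathematics 61, 1025-1045.

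[10] Shang, Z. (2026) On the Instance-Specific Sharp Rates for Constrained Least Squares Estimators in the Sequence Model. arXiv:2611.11959.

[11] Slawski, M. and M. Hein (2013) Non-Negative Least Squares for High-Dimensional Linear Models: Consistency and Sparse Recovery without Regularization. Electronic Journal of Statistics 7, 3004-3056.

[12] Stickney, A. and L. Watson (1978) Digraph Models of Bard-Type Algorithms for the Linear Complementarity Problem. Mathematics of Operations Research 3, 322-333.

[13] Szabó, T. and E. Welzl (2001) Unique Sink Orientations of Cubes. Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science, 547-555.

[14] Van Trees, H.L. (1968) Detection, Estimation, and Modulation Theory, Part I. New York: Wiley.

[15] Vershynin, R. (2018) High-Dimensional Probability. Cambridge: Cambridge University Press.

[16] Zhang, L. (2013) Nearly Optimal Minimax Estimator for High-Dimensional Sparse Linear Regression. Annals of Statistics 41, 2149-2175.

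[17] Zhang, L. (2026) Sharp Worst-Case Minimax Risk Bounds for Projected Nearest Neighbor Estimators. arXiv:2612.45530.

[18] Zhang, Y., M.J. Wainwright and M.I. Jordan (2017) Optimal Prediction for Sparse Linear Models? Lower Bounds for Coordinate-Separable M-Estimators. Electronic Journal of Statistics 11, 752-799.

## Supplementary Material

## A.1 Proofs

Let $\mathcal H$ be the span of $1,Z_1,\dots,Z_K$. After changing the covariates on a null set, we may suppose that an element of $\mathcal H$ with zero norm vanishes everywhere. For $y\in\mathcal H$, $y\otimes y$ is the operator $f\mapsto\langle y,f\rangle y$. A scalar added to an operator or matrix stands for that multiple of the identity.

Put $\xi(f)=\int_0^Tf\,(dN-\lambda^*dt)$ and $\mathcal C=\{X'b-\lambda^*:b\ge0\}$. The set $\mathcal C$ is closed and convex and contains zero. For a linear functional $\zeta$ on $\mathcal H$, define

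$$
\Psi(\zeta)=\max_{f\in\mathcal C}\{2\zeta(f)-\|f\|^2\},\qquad \Phi=\mathbb E\Psi(\xi/2).
$$

The function $\Psi$ is convex. Shrinking elements of $\mathcal C$ towards zero shows that, if $f_\zeta$ is the maximizer,

$$
\|f_\zeta\|^2\le\zeta(f_\zeta)\le\Psi(\zeta),\qquad\Psi(a\zeta)\le a^2\Psi(\zeta)\quad(a\ge1).\tag{A.1}
$$

The maximizer for $\xi$ is $\hat f=\hat\lambda-\lambda^*$. Write $\bar f=X'\bar b-\lambda^*$, with $\bar b\ge0$, for the maximizer for $\xi/2$. Its first order conditions give

$$
\xi(h)=2\langle\bar f,h\rangle\qquad\text{for }h\in\operatorname{span}\{X_j:\bar b_j>0\}.\tag{A.2}
$$

Similarly, $\|X'\hat b\|^2=\int X'\hat b\,dN\le\|\hat b\|_1N(T)$. The same holds for $\bar b$ with $(dN+\lambda^*dt)/2$ in place of $dN$. By (3),

$$
\|b^*\|_1,\ \|\hat b\|_1,\ \|\bar b\|_1\le L:=\eta^{-2}\left(1+\bar\lambda+N(T)/T\right).\tag{A.3}
$$

We have $L\ge1$ and $\mathbb EL^4\lesssim1$.

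We use three standard facts about Poisson processes. Bernstein's inequality says that a compensated integral of a nonrandom $f$, with variance at most $v$ and $\|f\|_\infty\le a$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2ax)\}$. In particular, the largest absolute value of $K+1$ such integrals has root mean square $\lesssim\sqrt{v\ell}+a\ell$. The other two are the Mecke formula and the Poincaré inequality (Last and Penrose, 2018, Theorems 4.1 and 18.7). For nonnegative $G$ and square integrable $F$, they state that

$$
\mathbb E\int G(t,N)\,dN(t)=\mathbb E\int G(t,N+\delta_t)\lambda^*(t)dt,\qquad
\operatorname{Var}F(N)\le\mathbb E\int\left(F(N+\delta_t)-F(N)\right)^2\lambda^*(t)dt,
$$

where $N+\delta_t$ has an additional event at $t$.

### A.1.1 Preliminary Results

For $y_1,\dots,y_n\in\mathcal H$ and an index set $J$, let $A_J=\sum_{j\in J}y_j\otimes y_j$. Given $\gamma>0$ and $y\in\mathcal H$, the ridge coefficients $\theta_j=\langle y_j,(A_J+\gamma^2)^{-1}y\rangle$, $j\in J$, satisfy

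$$
\Big\|y-\sum_{j\in J}\theta_jy_j\Big\|^2+\gamma^2\|\theta\|_2^2=\gamma^2\langle y,(A_J+\gamma^2)^{-1}y\rangle.\tag{A.4}
$$

The first lemma is a ridge version of the maximum volume selection used by Zhang (2013).

**Lemma 1** *For any $y_1,\dots,y_n\in\mathcal H$ and $\gamma>0$, there is a set $J$ such that:*

*(a) $\langle y_j,(A_J+\gamma^2)^{-1}y_j\rangle\le3$ for every $j\le n$;*

*(b) $\operatorname{tr}[A_U(A_U+\gamma^2)^{-1}]\ge3|U|/4$ for every $U\subseteq J$;*

*(c) $|J|\le12\dim V$ for any subspace $V$ that is within distance $\sqrt2\gamma$ of every $y_j$.*

**Proof.** Choose $J$ to maximize $4^{-|J|}\det(A_J+\gamma^2)$. Adding an index $j\notin J$ multiplies the determinant by one plus the quantity in (a). This proves (a) for $j\notin J$.

For $j\in J$, comparison with $J\setminus\{j\}$ gives $q_j:=\langle y_j,(A_{J\setminus\{j\}}+\gamma^2)^{-1}y_j\rangle\ge3$. The quantity in (a) is then $q_j/(1+q_j)\in[3/4,1)$. It can only increase when $A_J$ is replaced by $A_U$. Summing over $j\in U$ gives (b).

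For (c), remove the $\dim V$ largest eigenvalues of $A_J$. The others sum to at most $2\gamma^2|J|$, and at most $|J|$ of them are nonzero. By concavity of $x/(x+\gamma^2)$, the trace in (b) for $U=J$ is at most $\dim V+2|J|/3$. Comparing this with (b) gives (c). ∎

The next lemma is a form of the outmap bijection for linear complementarity problems (Stickney and Watson, 1978; Szabó and Welzl, 2001).

**Lemma 2** *Let $H$ be a positive definite $k\times k$ matrix and $v\in\mathbb R^k$. Define*

$$
Q^\sigma=\max\{2v'a-a'Ha:\sigma_ja_j\ge0\text{ for all }j\},\qquad Q_U=v_U'H_{UU}^{-1}v_U,
$$

*with $Q_\emptyset=0$. Then $\sum_{\sigma\in\{-1,1\}^k}e^{-Q^\sigma/2}=\sum_{U\subseteq\{1,\dots,k\}}e^{-Q_U/2}$.*

**Proof.** Both sides are continuous in $v$, so we may suppose that no entry of any $H_{UU}^{-1}v_U$ is zero. Extend this vector by zeros to $a^U\in\mathbb R^k$. For $j\notin U$ we have $(v-Ha^U)_j\ne0$, since otherwise $a^{U\cup\{j\}}=a^U$.

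Set $\sigma_j=\operatorname{sign}a_j^U$ on $U$ and $\sigma_j=-\operatorname{sign}(v-Ha^U)_j$ off $U$. By the Karush–Kuhn–Tucker conditions, $a^U$ is the unique maximizer for $\sigma$. Thus the map from $\sigma$ to the support of its maximizer is onto. Both sets have $2^k$ elements, so it is a bijection, and $Q^\sigma=Q_U$ for corresponding pairs. ∎

We can now show that almost every direction fits a large amount of noise.

**Proposition 1** *Suppose that the Assumptions hold. Let $J$ be a set of $k$ covariates, let $\gamma^2\ge k$, and let Lemma 1(b) hold for $y_j=Z_j$, $j\in J$. There is a constant $c_0\in(0,1/4]$ with the following property. For every $\sigma\in\{-1,1\}^J$ outside a fraction $Ce^{-c_0k}$, with probability at least $1-e^{-c_0k}$, some $a\in\mathbb R^J$ satisfies*

$$
\sigma_ja_j\ge0\ \ (j\in J),\qquad\|a\|_1\le\frac k{2\gamma},\qquad2\xi(Z_J'a)-\|Z_J'a\|^2\ge c_0k.
$$

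**Proof.** Apply Lemma 2 with $H=\int Z_JZ_J'dt+\gamma^2$ and $v_j=\xi(Z_j)$. Fix $U\subseteq J$ and put $w(t)=H_{UU}^{-1/2}Z_U(t)$. Then $\|w(t)\|_2\le1$, the eigenvalues of $\int ww'dt$ are at most one, and $\int\|w\|_2^2dt\ge3|U|/4$.

Let $g$ be an independent standard normal vector in $\mathbb R^U$, and let $F(g)=\int(1-\cos g'w(t))dt$. The characteristic function of a Poisson integral gives

$$
\mathbb Ee^{-Q_U/2}=\mathbb Ee^{i\xi(g'w)}\le\mathbb Ee^{-\underline\lambda F(g)}.
$$

Since $1-e^{-x/2}\ge x/3$ on $[0,1]$, we have $\mathbb EF(g)\ge|U|/4$. The function $\sqrt{F(g)}=\sqrt2\|\sin(g'w/2)\|$ is 1-Lipschitz, so its variance is at most one. Gaussian concentration then gives $\Pr(F(g)\le|U|/16)\le Ce^{-c|U|}$. Hence $\mathbb Ee^{-Q_U/2}\le Ce^{-c|U|}$.

By Lemma 2, for a small enough $c_0$,

$$
2^{-k}\sum_\sigma\mathbb Ee^{-Q^\sigma/2}\le C\left(\frac{1+e^{-c}}2\right)^k\le Ce^{-3c_0k}.
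$$

Outside a fraction $Ce^{-c_0k}$ of the directions, $\mathbb Ee^{-Q^\sigma/2}\le e^{-2c_0k}$, and so $\Pr(Q^\sigma<c_0k)\le e^{-c_0k}$.

The maximizer satisfies $v'a=a'Ha=Q^\sigma$. When $Q^\sigma\ge c_0k$, multiply it by $\sqrt{c_0k/Q^\sigma}$. The resulting vector has $a'Ha=c_0k\le v'a$, which gives the last claim. It also has $\|a\|_1\le\sqrt k\|a\|_2\le\sqrt{c_0}\,k/\gamma$. ∎

The next three lemmas turn a large fit to the noise into a large error. Write $\|f\|_N^2=\int f^2dN$. Let $\tilde N$ be an independent copy of $N$, and let $t_1,\dots,t_n$ be the pooled event times. Put $\varepsilon_i=1$ if $t_i$ comes from $N$, and $\varepsilon_i=-1$ otherwise. Given the pooled times, these are independent symmetric signs.

The following bound uses the chaining argument of Rudelson and Vershynin (2008).

**Lemma 3** *Under the Assumptions, let $f=X'a$, where $a$ is a function of $N$ with $\|a\|_1\lesssim L$. Then $\mathbb E\|f\|_N^2\lesssim\mathbb E\|f\|^2+\ell^4$.*

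**Proof.** Let $W=\sup_{\|a\|_1\le1}\{\|X'a\|_N^2-3\bar\lambda\|X'a\|^2\}$. Since $\mathbb EL^4\lesssim1$, it suffices to show that $\mathbb EW^2\lesssim\ell^8$. Let $\mathcal B\subseteq[-1,1]^n$ consist of the vectors $(X(t_i)'a)_{i\le n}$ with $\|a\|_1\le1$. By Jensen's inequality, $0\le W\le\mathbb E[\tilde W\mid N]$, where

$$
\tilde W=\sup_{\|a\|_1\le1}\left\{\|X'a\|_N^2-3\|X'a\|_{\tilde N}^2\right\}=\sup_{x\in\mathcal B}\Big\{2\sum_i\varepsilon_ix_i^2-\|x\|_2^2\Big\}.
$$

Condition on the pooled times, with $n\ge1$, and put $\ell_n=\log(K(n+2))$. Each $x\in\mathcal B$ is a convex combination of $2K+2$ signed columns. By Hoeffding's inequality, it is within $\epsilon\in(0,1]$ in uniform norm of an average of $C\ell_n/\epsilon^2$ of them. This is Maurey's sampling argument. It shows that the $\epsilon$-entropy of $\mathcal B$ in that norm is $\lesssim\ell_n^2/\epsilon^2$.

On $\mathcal B\cap\{\|x\|_2\le r\}$, $r\ge1$, the process $\sum_i\varepsilon_ix_i^2$ has subgaussian increments for the metric $2r\|x-y\|_\infty$. Passing to a $1/n$-net that contains zero changes its supremum by at most 2. On the net, Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) bounds the supremum by a constant times the sum of the entropy integral and $\sqrt z$ times the diameter, with probability at least $1-2e^{-z}$. Here this gives the bound $Cr(\ell_n^2+\sqrt z)$.

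Take a union bound over $r=1,2,4,\dots$ up to $2\sqrt n$. With probability at least $1-C\ell_ne^{-z}$,

$$
\sum_i\varepsilon_ix_i^2\lesssim(1+\|x\|_2)(\ell_n^2+\sqrt z)\qquad\text{for all }x\in\mathcal B,
$$

and then $\tilde W\lesssim\ell_n^4+z$. Integrating the tail gives $\mathbb E\tilde W^2\lesssim\mathbb E\ell_n^8\lesssim\ell^8$, because $n$ is Poisson with mean at most $2\bar\lambda T$. ∎

**Lemma 4** *Under the Assumptions, let $g=X'b-\lambda^*$, where $b\in\mathbb R^{K+1}$ is a function of $N$ with $\|b\|_1\lesssim L$. Then*

$$
\mathbb E\xi(g)\lesssim\sqrt{\left(\mathbb E\|g\|^2+\ell^4\right)\ell\left(1+\mathbb E\|b\|_0\right)}.
$$

**Proof.** As $g$ is independent of $\tilde N$, $\mathbb E\xi(g)=\mathbb E\sum_i\varepsilon_ig(t_i)$. For $U\subseteq\{0,\dots,K\}$, let $P_U$ project $\mathbb R^n$ onto the span of the vectors $(\lambda^*(t_i))_i$ and $(X_j(t_i))_i$, $j\in U$. Comparison with a normal vector gives $\mathbb E\exp(\|P_U\varepsilon\|_2^2/4)\le2^{(|U|+1)/2}$.

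Therefore $Y=\sum_UK^{-|U|}\exp(\|P_U\varepsilon\|_2^2/4)$ has bounded expectation. For every $U$, $\|P_U\varepsilon\|_2^2\le4\log Y+4|U|\log K$. Taking $U$ to be the support of $b$,

$$
\sum_i\varepsilon_ig(t_i)\le\left(\|g\|_N^2+\|g\|_{\tilde N}^2\right)^{1/2}\left(4\log Y+4\|b\|_0\log K\right)^{1/2}.
$$

The result follows from the Cauchy–Schwarz inequality, Lemma 3, and $\mathbb E\|g\|_{\tilde N}^2\le\bar\lambda\mathbb E\|g\|^2$. ∎

The main step shows that about $\Phi$ of the selected covariates reproduce the fit, with a squared error much smaller than $\Phi$. It uses a regularized form of the weights of Lewis (1978), and sampling in the manner of Bourgain et al. (1989).

**Lemma 5** *Under the Assumptions, there is a constant $c_1\in(0,1]$ with the following property. Let $\gamma\in(0,1]$ and $u=c_1\gamma^2/\ell$. There are a number $m\ge1$ and a vector $\tilde b$, both functions of $N$, such that $\tilde b_j=0$ whenever $\bar b_j=0$, and*

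$$
\|\tilde b\|_0\lesssim m,\qquad\|\tilde b\|_1\lesssim L,\qquad\|X'(\bar b-\tilde b)\|^2\lesssim\gamma^2m,\qquad\mathbb Em\lesssim\Phi+u^{-2}.
$$

*The implicit constants do not depend on $\gamma$.*

**Proof.** *Step 1: additional events cannot improve the fit by much.* Let $N^+$ be an independent Poisson process with intensity $u\lambda^*$, and let $\xi^+$ be its compensated integral. Thinning gives $\mathbb E[\xi\mid N+N^+]=(\xi+\xi^+)/(1+u)$. By (A.1) and Jensen's inequality,

$$
\mathbb E\Psi\left((\xi+\xi^+)/2\right)\le(1+u)^2\Phi\le\Phi+3u\Phi.
$$

Let $I=\{j:\bar b_j>0\}$ and $\mathcal Z=\{\sum_{j\in I}\theta_j\bar b_jX_j:|\theta_j|\le1\}$. For $h\in\mathcal Z$ we have $\bar f+h\in\mathcal C$, and (A.2) gives

$$
\Psi\left((\xi+\xi^+)/2\right)\ge\Psi(\xi/2)+\xi^+(\bar f)+\xi^+(h)-\|h\|^2.
$$

Since $\mathbb E\xi^+(\bar f)=0$, the nonnegative variable

$$
\Gamma=\mathbb E\Big[\max_{h\in\mathcal Z}\{\xi^+(h)-\|h\|^2\}\ \Big|\ N\Big]
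$$

satisfies $\mathbb E\Gamma\le3u\Phi$. Define $m=L^2/u^2+\Gamma/u$. This has the required expectation. From now on $N$ is fixed. If $I$ is empty, take $\tilde b=0$.

*Step 2: weights.* For weights $\pi_j\ge m\bar b_j/L$, $j\in I$, put

$$
y_j=\bar b_jX_j/\pi_j,\qquad A=\sum_{j\in I}\pi_j\,y_j\otimes y_j.
$$

Choose the weights to minimize $\sum_j\pi_j+\log\det(A+\gamma^2)$, which is continuous and coercive. Let

$$
\psi_j=(A+\gamma^2)^{-1}y_j,\qquad B=A(A+\gamma^2)^{-1},\qquad d=\operatorname{tr}B=\sum_j\pi_j\langle y_j,\psi_j\rangle.
$$

The derivative of the objective in $\pi_j$ is $1-\langle y_j,\psi_j\rangle$. Thus $\langle y_j,\psi_j\rangle\le1$, with equality unless $\pi_j$ is at its lower bound. It follows that

$$
\gamma^2\|\psi_j\|^2+\langle\psi_j,A\psi_j\rangle\le1,\qquad\sum_j\pi_j\le m+d.\tag{A.5}
$$

The lower bounds on the weights give $\|y_j\|_\infty\le L/m\le u$ and $\sum_i\pi_i\|y_i\|_\infty^2\le L^2/m\le u^2$. Apply the Cauchy–Schwarz inequality and (A.5) to the identity $\gamma^2\psi_j=y_j-\sum_i\pi_i\langle y_i,\psi_j\rangle y_i$. This yields the first bound below, and (A.5) yields the second:

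$$
\|\psi_j\|_\infty\le\frac{2u}{\gamma^2}=\frac{2c_1}\ell,\qquad\operatorname{Var}\xi^+(\psi_j)\le\frac{u\bar\lambda}{\gamma^2}=\frac{c_1\bar\lambda}\ell.\tag{A.6}
$$

*Step 3: $d\lesssim m$.* By (A.6) and Bernstein's inequality, we can fix $c_1$ so that the event $E=\{\max_j|\xi^+(\psi_j)|\le2\}$ has probability at least $1-1/T$. Let $z\in\mathcal H$ represent $\xi^+$, so that $\xi^+(f)=\langle z,f\rangle$. On $E$, the function

$$
h=\tfrac12Bz=\tfrac12\sum_j\xi^+(\psi_j)\bar b_jX_j
$$

belongs to $\mathcal Z$. The eigenvalues of $B$ lie in $[0,1]$, so $\xi^+(h)-\|h\|^2\ge\langle z,Bz\rangle/4$.

Expanding in an eigenbasis of $B$ gives $\mathbb E\langle z,Bz\rangle\ge u\underline\lambda d$. We also have $\langle z,Bz\rangle=\sum_j\bar b_j\xi^+(X_j)\xi^+(\psi_j)$. The fourth moments of $\xi^+(X_j)$ and $\xi^+(\psi_j)$ are $\lesssim T^2$ and $\lesssim1$, respectively. Hence $\langle z,Bz\rangle$ has root mean square $\lesssim L\sqrt T$, and its expectation over the complement of $E$ is $\lesssim L$.

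We conclude that $4\Gamma\ge u\underline\lambda d-CL$. Therefore $d\lesssim m$, and by (A.5), $\sum_j\pi_j\lesssim m$.

*Step 4: sampling.* Let $V$ be spanned by the eigenvectors of $A$ with eigenvalue at least $\gamma^2$. Then $\dim V\le2d$. Since $\langle y_j,\psi_j\rangle\le1$, each $y_j$ is within $\sqrt2\gamma$ of $V$. Lemma 1 gives a set $J\subseteq I$ with property (a) and $|J|\le24d$.

Draw independent Poisson variables $n_j$ with means $\pi_j$, and put

$$
y=X'\bar b-\sum_jn_jy_j=\sum_j(\pi_j-n_j)y_j.
$$

The three nonnegative quantities

$$
\sum_jn_j,\qquad\sum_jn_j\bar b_j/\pi_j,\qquad\langle y,(A_J+\gamma^2)^{-1}y\rangle
$$

have means at most $\sum_j\pi_j$, $L$ and $3\sum_j\pi_j$, respectively. By Markov's inequality, there is a realization at which each is at most four times its bound. Fix one.

By (A.4), there is a vector $\theta$ supported on $J$ with $\|y-\sum_j\theta_jy_j\|^2\lesssim\gamma^2m$ and $\|\theta\|_2^2\lesssim m$. In particular, $\|\theta\|_1\le\sqrt{|J|}\|\theta\|_2\lesssim m$. Set $\tilde b_j=(n_j+\theta_j)\bar b_j/\pi_j$ on $I$, and zero elsewhere. Then

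$$
X'(\bar b-\tilde b)=y-\sum_j\theta_jy_j,\qquad\|\tilde b\|_0\le\sum_jn_j+|J|\lesssim m,\qquad\|\tilde b\|_1\le4L+\frac Lm\|\theta\|_1\lesssim L.\qquad∎
$$

**Proposition 2** *Under the Assumptions, if $\Phi\ge C\ell^5$, then $\Pr(\|\hat f\|^2\ge c\Phi/\ell)\ge1-C\ell^2/\Phi$.*

**Proof.** Apply Lemma 5 with $\gamma^2=\epsilon/\ell$, where the constant $\epsilon\in(0,1]$ is chosen below. Once $\epsilon$ is fixed, we can take the constant in the hypothesis large enough that $\Phi\ge u^{-2}$. Then $\mathbb Em\lesssim\Phi$.

Put $e=X'(\bar b-\tilde b)$ and $g=\bar f-e=X'\tilde b-\lambda^*$. By (A.2),

$$
\Psi(\xi/2)=\xi(g)+2\langle\bar f,e\rangle-\|\bar f\|^2\le\xi(g)+\|e\|^2.
$$

Lemmas 4 and 5 give, with constants that do not depend on $\epsilon$,

$$
\Phi\lesssim\sqrt{\left(\mathbb E\|\bar f\|^2+\epsilon\Phi/\ell+\ell^4\right)\ell\,\Phi}+\epsilon\Phi/\ell.
$$

For small $\epsilon$, this implies $\Phi\lesssim\ell\,\mathbb E\|\bar f\|^2+\ell^5$. Under the hypothesis, $\mathbb E\|\bar f\|^2\ge c\Phi/\ell$.

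To pass to $\hat f$, let $\Delta=\Psi(\xi)-2\Psi(\xi/2)$. Note that $2\Psi(\xi/2)=\max_{f\in\mathcal C}\{2\xi(f)-2\|f\|^2\}$. Substituting each maximizer into the other problem gives

$$
\|\bar f\|^2\le\Delta\le\|\hat f\|^2.\tag{A.7}
$$

Adding an event at $t$ changes $\Psi(\xi)$ by an amount between $2\hat f_N(t)$ and $2\hat f_{N+\delta_t}(t)$, where the subscript indicates the sample. The Poincaré inequality, the Mecke formula, Lemma 3 and (A.1) therefore give

$$
\operatorname{Var}\Psi(\xi)\le4\bar\lambda\,\mathbb E\|\hat f\|^2+4\,\mathbb E\|\hat f\|_N^2\lesssim\Phi+\ell^4\lesssim\Phi.
$$

The same argument applies to $\Psi(\xi/2)$, so $\operatorname{Var}\Delta\lesssim\Phi$. Since $\mathbb E\Delta\ge c\Phi/\ell$, Chebyshev's inequality and (A.7) complete the proof. ∎

### A.1.2 Proof of Theorems 1 and 2

**Proof of Theorem 1.** Write $p=D(\beta)$ and $\gamma=(p-1)/(2\beta)$. By definition of $p$, $\rho_{p-1}>2\gamma$. Apply Lemma 1 to $Z_1,\dots,Z_K$. By (a) and (A.4), every covariate is within $\sqrt3\gamma$ of the span of the selected ones. At least $p$ covariates are therefore selected.

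As $s\le p/2$, we can choose $k=\lceil p/2\rceil$ of them outside $S$. Call this set $J$. It does not depend on $\sigma$, and it inherits property (b). Since $p$ is large, $\gamma^2\ge k$ and $k/(2\gamma)\le\beta$.

A uniform element of $\mathcal A$ is uniform on the coordinates in $J$. Fix a direction that is not exceptional in Proposition 1, and let $a$ be the vector given there. Then

$$
Z_J'a=\sum_{j\in J}|a_j|X_j-\sum_{j\in J:\,\sigma_j=-1}|a_j|.\tag{A.8}
$$

Since $\|a\|_1\le\beta\le b_0^*$, the baseline absorbs the negative constant, and $Z_J'a\in\mathcal C$. Hence $\mathbb E\Psi(\xi)\ge cp$, and (A.1) gives $\Phi\ge cp/4$. Proposition 2 now proves the probability bound. The exceptional fraction is $Ce^{-c_0k}\le e^{-cp}$, because $p$ is large. ∎

**Proof of Theorem 2.** (i) Apply Lemma 1 to $X_0,\dots,X_K$ with $\gamma=D$. These functions are within $\sqrt2D$ of a space of dimension at most $D+1$, so $|J|\le24D$. Let $B=A_J(A_J+\gamma^2)^{-1}$ and $r_j=X_j-BX_j$. By (a) and (A.4), $\|r_j\|\le\sqrt3D$ and $\|r_j\|_\infty\le1+\sqrt{3|J|}$.

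Let $z\in\mathcal H$ represent $\xi$. Writing $\hat f=B\hat f+\sum_j(\hat b_j-b_j^*)r_j$, we find

$$
\Psi(\xi)\le2\|Bz\|\|\hat f\|-\|\hat f\|^2+4L\max_j|\xi(r_j)|\le\|Bz\|^2+4L\max_j|\xi(r_j)|.
$$

We have $\mathbb E\|Bz\|^2\le\bar\lambda|J|$. The Bernstein and Cauchy–Schwarz inequalities then give

$$
\mathbb E\Psi(\xi)\lesssim D\sqrt\ell+\sqrt D\,\ell\lesssim(D+\ell)\sqrt\ell.\tag{A.9}
$$

The claim follows from (A.1).

(ii) As in the proof of Theorem 1, there is a set $U$ of $D$ covariates that satisfies Lemma 1(b) with $\gamma=(D-1)/2$. Let $G=\int Z_UZ_U'dt$ and $\kappa=(\bar\lambda-\underline\lambda)/2$. By the identity (A.8), the intensities

$$
\lambda_a=(\bar\lambda+\underline\lambda)/2+Z_U'a,\qquad0\le\sigma_ja_j\le\kappa/D,
$$

satisfy Assumption 1. Their Fisher information is at most $G/\underline\lambda$. Give the $a_j$ independent squared cosine densities on these intervals. The information matrix of this prior is $(2\pi D/\kappa)^2$ times the identity.

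The matrix van Trees inequality (Van Trees, 1968) bounds the Bayes mean square error matrix from below by the inverse of the sum of the prior information and the average Fisher information. Here that inverse is at least $c(G+\gamma^2)^{-1}$. Projecting an estimator onto the affine span of the $\lambda_a$ cannot increase its error. Hence the Bayes risk for $\|\lambda-\lambda_a\|^2$ is at least $c\operatorname{tr}[G(G+\gamma^2)^{-1}]\ge3cD/4$.

(iii) Write $\check\lambda=X'\check b$ and $\check f=\check\lambda-\lambda^*$. The unpenalized first order conditions hold on the support of $\check b$, so $\|\check b\|_1\le L$ as in (A.3). Comparison with $b^*$ gives

$$
\|\check f\|^2+C_0\ell\|\check b\|_0\le2\xi(\check f)+C_0\ell(s+1).
$$

By Lemma 4, $2\mathbb E\xi(\check f)\le\frac12(\mathbb E\|\check f\|^2+\ell^4)+C\ell(1+\mathbb E\|\check b\|_0)$, where $C$ does not depend on $C_0$. Take $C_0\ge C$ and rearrange. ∎

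### A.1.3 Proof of Theorem 3

Take $\gamma^2=k$. The eigenvalue condition implies Lemma 1(b), so Proposition 1 applies. Fix a direction that is not exceptional. With probability at least $1-e^{-c_0k}$, the vector $a$ of that proposition exists. By (A.8), $\lambda^*+Z_J'a=X'b$ for a vector $b$ with $b_j\ge0$ for all $j\ge1$.

If $\hat b_0>0$, then by convexity $\hat b$ also solves (2) without the constraint on $b_0$. The vector $b$ is feasible for this larger problem, so $\Psi(\xi)\ge c_0k$. By Markov's inequality and (A.9),

$$
\Pr(\hat b_0>0)\le e^{-c_0k}+\frac{\mathbb E\Psi(\xi)}{c_0k}\lesssim\frac{(D+\ell)\sqrt\ell}k.\qquad∎
$$

### A.1.4 Proofs for the Examples

In Examples 1 and 2, (5) holds with $r=K$ and $\phi=1/16$. Put $a=\hat b-b^*$ and $\Xi=\max_j|\xi(X_j)|$. By (A.1) and Bernstein's inequality,

$$
\|\hat f\|^2\le\|a\|_1\Xi,\qquad\mathbb E\Xi^2\lesssim T\ell.\tag{A.10}
$$

In all three examples, let $\mu$ be the time average of $\hat f$.

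**Example 1.** Here $\mu=a_0+\frac12\sum_{j\ge1}a_j$ and $\|\hat f\|^2/T=\mu^2+\frac1{16}\sum_{j\ge1}a_j^2$. Since $a_0\ge-\beta$ and $a_j\ge0$ for irrelevant $j$,

$$
|a_0|+\frac12\sum_{j\ge1}|a_j|\le|\mu|+2\beta+\sum_{j\in S}|a_j|\lesssim\beta+\sqrt{(s+1)/T}\,\|\hat f\|.
$$

Substitution in (A.10) gives (6).

The lower bound follows from Theorem 1 and (5) for at least one direction. The law of the error depends only on $b^*$ and on the distribution of $X(t)$ under Lebesgue measure. That distribution is the same for all $\sigma$, so the bound holds for every correct direction.

**Example 2.** Here $a_j\ge0$ for $j\ge1$. With $q=\sum_{j\ge1}a_j$, we have $\mu=a_0+q/2$ and $\|\hat f\|^2/T\ge\mu^2+q^2/16$. Hence $\|a\|_1\lesssim\|\hat f\|/\sqrt T$, and (A.10) gives the claim.

**Example 3.** Reversing a covariate changes the sign of one column of $(\varepsilon_{ij})$. The law of the error is therefore the same for all directions, and we take $\sigma=(1,\dots,1)$. Put $v_j=2Z_j-1$. Given $N$, these functions are independent and identically distributed. The $Y_i$ are independent and identically distributed with variance one, and $Y^*=\max_i|Y_i|=O_P(\log T)$. By construction, $\xi(v_j)\le\sqrt T+Y^*$ for every $j$.

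Let $I=\{j:\xi(v_j)\ge\sqrt T\}$. By symmetry,

$$
\Pr(j\in I\mid N)\ge\tfrac12\Pr\Big(\Big|\sum_{i\le T}\varepsilon_{ij}Y_i\Big|\ge\sqrt T\ \Big|\ N\Big).
$$

The central limit theorem then shows that $|I|\ge cT$ with probability tending to one.

Given $N$, the variables $\varepsilon_{ij}1\{i\le\tau_j\}$, $i\le T$, are orthogonal and have second moments at most one. Bessel's inequality gives $\|\mathbb E[v_j1\{j\in I\}\mid N]\|\le1$. Consequently, $\mathbb E\|T^{-1}\sum_{j\in I}v_j\|^2\le2$. The function $f_0=|I|^{-1}\sum_{j\in I}v_j$ thus satisfies

$$
f_0\in\mathcal C,\qquad\|f_0\|=O_P(1),\qquad\xi(f_0)\ge\sqrt T.
$$

On the other hand, $\hat f=\mu+\frac12\sum_{j\ge1}\hat b_jv_j$, where $\frac12\sum_{j\ge1}\hat b_j\le1+\mu$ and $|\mu|\sqrt T\le\|\hat f\|$. Hence

$$
\xi(\hat f)\le\mu\,\xi(1)+(1+\mu)(\sqrt T+Y^*)\le\sqrt T+Y^*+O_P(1)\|\hat f\|.
$$

Optimality gives $\|\hat f\|^2\le\|f_0\|^2+2\xi(\hat f-f_0)$, and so $\|\hat f\|^2=O_P(\log T)$.

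It remains to bound $D$. By Kolmogorov's inequality, $\Pr(\tau_j\le T/4\mid N)\le T^{-1}\sum_{i\le T/4}Y_i^2$, which tends to $1/4$ in probability. With probability tending to one, at least $T/2$ covariates therefore have $\tau_j>T/4$. With probability tending to one, the $T\times T$ sign matrix $(\varepsilon_{ij})$ also has operator norm at most $C\sqrt T$ (Vershynin, 2018, Theorem 4.4.5).

Restrict the corresponding $v_j$ to $(0,\lfloor T/4\rfloor]$, where they have not been stopped. Their squared distances from any space of dimension $k+1$ sum to at least $(T/2)\lfloor T/4\rfloor-C^2T(k+1)$. The additional dimension accounts for the constant in $Z_j=(1+v_j)/2$. Thus $\rho_k\ge c\sqrt T$ for all $k\le\sqrt T$ when $T$ is large, and $D\ge c\sqrt T$. ∎
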